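# Tower-Length Transients in Continuous-Time Hopfield Systems with Smooth Sigmoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Šíma and Orponen showed that a symmetric continuous-time Hopfield system of dimension $m$ with the saturated-linear activation can need time $\Omega(2^{m/6})$ to converge. We raise this bound to a tower of exponentials of height $\Omega(3^{m/5})$ and remove its dependence on saturation. The new bound holds for every increasing $C^3$ sigmoid with $\sigma'(\xi)=O(|\xi|^{-3})$ and $\sigma'''>0$ on a left half-line, including the logistic function. The weights and biases are $O(m)$-bit integer combinations of four exact constants that depend only on $\sigma$. For the logistic function, only four biases are irrational. With rational $O(m)$-bit parameters throughout, we obtain a doubly exponential bound for every such sigmoid, and the full tower for an algebraic sigmoid and for the saturated-linear map.

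## 1 Introduction

When a dynamical system is used as a computer, its running time is the time it takes to settle. Continuous-time systems with a Liapunov function are a natural test case. They cannot oscillate forever, but the Liapunov function alone says little about how long they remain active. The survey [1] describes the background.

The standard example is the graded-response network of Hopfield [7], which belongs to a class studied by Cohen and Grossberg [2]. Its units have symmetric couplings and a sigmoid activation, usually the logistic function. For discrete symmetric networks, exponential transients go back to the 1980s [5,6]. In continuous time, the best published bound we know is due to Šíma and Orponen [9]. They simulate a binary counter with $m=6n+1$ saturated-linear units and obtain a transient of length $\Omega(2^{m/6}/\varepsilon)$, where $\varepsilon$ is a small parameter in the weights. For descriptions of $M$ bits their bound is $2^{\Omega(g(M))}$, for suitable functions $g(M)=o(M)$. They use the counter for general computation in [10], and ask in [9] whether their bound is matched from above. Their analysis rests on the flat parts of the activation function, where a unit ignores small changes of its input exactly.

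We show that far longer transients occur, and that flat parts are not needed. For a class of smooth sigmoids containing the logistic function, we construct systems of dimension $5n+12$ whose transient is a tower of exponentials of height $2\cdot3^{n-1}$. Apart from a few exact real constants independent of $n$, their description consists of $O(n)$-bit integers. Replacing these constants by fixed, suitably chosen rational approximations still leaves a doubly exponential transient. The smooth case is our main contribution. We also treat the saturated-linear map, with integer weights, so that the theorem covers the setting of [9].

In our construction a counter drives two *delay cells* alternately. While one cell waits near a degenerate saddle, the other is contracted towards an invariant subspace. A wait of length $T$ thus leaves the second cell exponentially close to its own saddle, and it needs time at least $2^T$ to leave. The difficulty is that the saddle must be *exactly* degenerate in each of exponentially many counter states, although every smooth unit responds to every change of its input. We therefore connect each cell to the counter through a pair of units. The counter is coupled only to their sum and the cell only to their difference.

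Several ingredients have precedents. Counters in which a weakly coupled unit triggers a strongly coupled one follow [5,9]. That one saddle passage can lengthen the next by a constant factor is familiar from heteroclinic cycles [8], and underlies the lower bounds for gradient descent in [4,11]. Our saturated-linear cell uses a Jordan block, whose effect on the escape times of linear systems is studied in [3].

Section 2 fixes the model. Section 3 states the theorem and gives the construction, which is verified in Section 4. Section 5 computes the constants for particular activations, and Section 6 lists open problems.

## 2 Preliminaries

A *Hopfield system* of dimension $m$ consists of a symmetric weight matrix $W$, a bias vector $\beta$, and the equations

$$\dot y=-y+u,\qquad u_i=\sigma(\xi_i),\qquad \xi=Wy+\beta. \tag{1}$$

We call $y_i\in[0,1]$ the *state* of unit $i$ and $\xi_i$ its *excitation*. Differentiation gives

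$$\dot\xi=-\xi+Wu+\beta. \tag{2}$$

The activation $\sigma$ is either the *saturated-linear map* $\min(1,\max(0,\xi))$ or a *smooth sigmoid*. By the latter we mean a $C^3$ function such that

- $\sigma'>0$, $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$;
- $\sigma'(\xi)=O(|\xi|^{-3})$ as $|\xi|\to\infty$;
- $\sigma'''>0$ on some half-line $(-\infty,\theta_1]$.

On this half-line $\sigma'$ is strictly convex and tends to $0$ at $-\infty$. Hence $\sigma'$ is increasing there, and $\sigma$ is convex.

For a smooth sigmoid with primitive $G$, the Liapunov function [2,7]

$$E=-\tfrac12u^{\mathsf T}Wu-\beta^{\mathsf T}u+\sum_i\bigl(\xi_iu_i-G(\xi_i)\bigr)$$

satisfies $\dot E=-\sum_i\sigma'(\xi_i)\dot\xi_i^2$. Since $\xi$ is bounded, $\int_0^\infty|\dot\xi|^2dt$ is finite. Since $\dot\xi$ is Lipschitz in time, it follows that

$$\dot\xi(t)\to0\qquad(t\to\infty). \tag{3}$$

We call $\sigma$ *symmetric* if $\sigma(\xi)+\sigma(\zeta-\xi)=1$ for some integer $\zeta$. The logistic and saturated-linear maps are symmetric. For symmetric $\sigma$, the substitution $y_i\mapsto1-y_i$ turns (1) into another Hopfield system. Some weights change sign, and the new biases are integer combinations of $\zeta$ and the old parameters.

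A trajectory has a *transient of length at least $T$* if some unit has state below $1/4$ throughout $[0,T]$ and above $3/4$ at all sufficiently large times. Finally, $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$.

## 3 A Simulated Counter with Growing Delays

**Theorem 1.** *Let $n\ge1$ and $H=2\cdot3^{n-1}$.*

1. *For every smooth sigmoid $\sigma$ there is a Hopfield system of dimension $m=5n+12$ with a transient of length at least $\operatorname{tow}(H)$. Its weights and biases are integer combinations, with $O(n)$-bit coefficients, of $1$, $\theta_0$, $\sigma(\theta_0)$ and $1/(2\sigma'(\theta_0))$, where $\theta_0$ depends only on $\sigma$.*
2. *For every smooth sigmoid there is a system of the same dimension, with rational weights and biases of $O(n)$ bits, that has a transient of length at least $2^H$.*
3. *For the saturated-linear map there is a system of dimension $m=5n+14$, with integer weights and biases of $O(n)$ bits, that has a transient of length at least $\operatorname{tow}(H)$.*

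*In each case the bound holds for all initial states in a relative neighborhood of a vertex of $[0,1]^m$. If $\sigma$ is symmetric, this vertex can be taken to be the zero state. The implied constants depend only on $\sigma$.*

Thus $H=\Omega(3^{m/5})$. The systems in parts 2 and 3 have descriptions of $M=O(m^3)$ bits, which gives the bounds $2^{2^{\Omega(M^{1/3})}}$ and $\operatorname{tow}(2^{\Omega(M^{1/3})})$, respectively.

**PROOF.** We describe the system here and verify it in Section 4. It consists of two delay cells and $5n+8$ *digital* units. Put

$$K=K_0\,400^n,\qquad N=K^{3/2},\qquad V_k=20^kN,$$

where $K_0$ is a sufficiently large perfect square depending only on $\sigma$.

**The cells.** Each cell is attached to two digital units $c^+,c^-$, its *ports*, and to nothing else. Unit $i$ of the cell is joined to $c^\pm$ with weight $\pm K\lambda_i$, and $c^\pm$ receives an extra bias $\mp KS_0$. We write

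$$S=\sum_i\lambda_iu_i-S_0,\qquad J=u_{c^+}-u_{c^-},\qquad y_J=y_{c^+}-y_{c^-}.$$

So $S$ is the output of the cell, $J$ is its input, and $\dot y_J=-y_J+J$.

For a smooth sigmoid, choose $\theta_0<\theta_1$ with $4\sigma(\theta_0)\le\sigma(\theta_1)$, and an integer $\kappa\ge40/\sigma(\theta_1)$. Given $0\le\varepsilon\le1$, choose $w$ and $\bar\sigma\ge0$ with

$$0\le w\sigma'(\theta_0)-1\le\varepsilon,\qquad 0\le\sigma(\theta_0)-\bar\sigma\le\varepsilon. \tag{4}$$

The cell has two units, with excitations

$$\xi_{1,2}=\theta_0+\kappa Ky_J\pm\tfrac w2(y_1-y_2). \tag{5}$$

Its output is $S=\kappa(u_1+u_2-2\bar\sigma)$, which is at most $S_{\max}=2\kappa$. Part 1 uses $\varepsilon=0$. Part 2 uses a small constant $\varepsilon>0$ and rational $\theta_0,w,\bar\sigma$.

For the saturated-linear map the cell has three units:

$$\xi_1=y_2,\qquad \xi_2=y_1+2y_2+20Ky_J-40Ky_3,\qquad \xi_3=160Ky_J-40Ky_2-40K. \tag{6}$$

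Its output is $S=20u_2+160u_3$, which is at most $S_{\max}=180$. In both cases we put $R=S_{\max}+160$.

**The digital units.** Level $k=1,\dots,n$ of the counter has two *triggers* $a_k,b_k$, their respective *amplifiers* $x_k,z_k$, and a *direction unit* $d_{k-1}$. There are also an *acknowledgment* $q$, a *timer* $g$, and, for cell $j=1,2$, a *reset unit* $r_j$ and the ports $c_j^\pm$.

In formulas, the name of a digital unit stands for its *spin* $2u-1\in[-1,1]$. Put $d_n=1$, $\iota_1=1$, $\iota_2=-1$ and $\Sigma_k=q+\sum_{l<k}z_l$. Define the quadratic polynomial $\Phi=\sum_{k=0}^n\Phi_k$ by

$$\begin{aligned}
\Phi_k={}&a_k\bigl[\Sigma_k-(k-1)d_k+4V_k(x_k+d_k)\bigr]+b_k\bigl[x_k-\Sigma_k-kd_k+4V_k(z_k+d_k)\bigr]\\
&+V_kd_{k-1}(d_k-x_k+z_k)\qquad(k\ge1),\\[2pt]
\Phi_0={}&\tfrac N2g^2+(N+8R)d_0g+q(4g-1)+\sum_{j=1,2}3Rr_j\bigl(\iota_j(d_0-g)-1\bigr)\\
&+\sum_{j=1,2}\ \sum_{c\in\{c_j^+,c_j^-\}}\Bigl[40c^2+c\bigl(70+4\iota_jq-R(r_j+1)\bigr)\Bigr].
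\end{aligned}$$

The excitation of digital unit $i$ is $K\,\partial_i\Phi$ evaluated at $2y-\mathbf 1$, plus the cell terms above if $i$ is a port. The weights $2K\partial_i\partial_l\Phi$ are symmetric integers, and all parameters have the form stated in the theorem.

With $h_i=\xi_i/K$, equation (2) becomes

$$\dot h_i=-h_i+F_i. \tag{7}$$

Here the *field* $F_i$ is $\partial_i\Phi$ evaluated at the spins, with $\pm S$ added for a port $c^\pm$. In particular, writing $S_j$ for the output of cell $j$,

$$\begin{aligned}
F_{c_j^\pm}&=\pm S_j+80(c_j^\pm+1)-10+4\iota_jq-R(r_j+1),\\
F_{r_j}&=3R\bigl(\iota_j(d_0-g)-1\bigr)-R(c_j^++c_j^-),\\
F_g&=Ng+(N+8R)d_0+4q-3R(r_1-r_2),\\
F_q&=4(g+c_1^++c_1^--c_2^+-c_2^-)-\Gamma,\qquad \Gamma=1-\textstyle\sum_k(a_k-b_k).
\end{aligned} \tag{8}$$

**The intended operation.** A *rest state* of the counter is an assignment of signs such that, for all $k$, we have $x_k=a_k$, $z_k=b_k$, $d_{k-1}=d_k-x_k+z_k$, and

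$$(a_k,b_k)=(-d_k,-d_k),\quad(d_k,-d_k)\quad\text{or}\quad(d_k,d_k).$$

These three cases encode the digits $0,1,2$. Note that $d_{k-1}=-d_k$ for digit $1$, and $d_{k-1}=d_k$ otherwise. Rest states correspond to ternary numbers, with level $1$ least significant, and satisfy $\Gamma=d_0$.

Let $k$ be the lowest level whose digit is not $2$. The *next trigger* is $a_k$ if this digit is $0$, and $b_k$ if it is $1$. Flipping the next trigger, its amplifier and $d_{k-1},\dots,d_0$ increments the counter. Indeed, the reversed directions turn all lower digits from $2$ into $0$.

A *ready state* is a rest state together with $g=q=d_0$, $r_1=r_2=-1$ and $c_j^\pm=\pm1$ for both $j$. A *round* leads from one ready state to the next by the following flips, in this order.

- **(A)** The next trigger, its amplifier, and $d_{k-1},\dots,d_0$ flip. Let $j$ be the index for which $\iota_j$ is the new value of $d_0$.
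- **(B)** The reset unit $r_j$ rises, and the port $c_j^+$ falls.
- **(C)** The timer $g$ flips, and $r_j$ falls.
- **(D)** When cell $j$ permits it, $c_j^+$ rises. Then $q$ flips.

Successive rounds use the two cells alternately. During a round, the port $c^+$ of the other cell stays high, which prepares that cell's next delay.

**The initial state.** The digital states $y_i(0)\in\{0,1\}$ encode the ready state with counter value $0$, except that $q$ has sign $-1$. Each smooth cell starts at $(1,0)$, and each saturated-linear cell at $(1,1,1)$.

## 4 Formal Verification

Lemma 2 checks the round for binary spins, and Lemma 3 transfers a single flip to continuous time. Lemma 4 analyzes the cells. The letter $C$ denotes positive constants that depend only on $\sigma$, not on $n$, $K$ or $\varepsilon$. Inequalities that require large $K$ are secured by the choice of $K_0$.

Put $\nu_i=V_k/2$ for $i\in\{x_k,z_k,d_{k-1}\}$, and $\nu_i=1$ for all other digital units. In a sign vector $s$, unit $i$ is *held* if $s_iF_i(s)\ge\nu_i$, and *pushed* if $s_iF_i(s)\le-1$. In both cases the inequality must hold for all cell outputs in $[0,S_{\max}]$.

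**Lemma 2.** *In every sign vector of a round, the unit to be flipped next is pushed and all other units are held, with two exceptions:*

- *the timer is also pushed before each of the two flips in (B);*
- *before the flip of $c_j^+$ in (D), the sign of the field of this port depends on $S_j$.*

*Each unit is held immediately after its flip, and $s_iF_i(s)\ge-15R\nu_i$ for all $i$ throughout the round. In the ready state with counter value $3^n-1$, all units are held.*

**PROOF.** The field of an amplifier at level $k$ is $4V_k$ times its trigger, plus terms of total modulus at most $V_k+2n\le2V_k$. The field of $d_{k-1}$ is $V_k(d_k-x_k+z_k)$, plus terms of total modulus at most $V_k/2$. Indeed, these terms contribute at most $9V_{k-1}$ for $k>1$, and at most $N+14R$ for $k=1$. Throughout a round, $d_k-x_k+z_k=\pm1$. Hence the amplifiers and direction units behave as claimed.

The triggers have the fields

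$$F_{a_k}=\Sigma_k-(k-1)d_k+4V_k(x_k+d_k),\qquad F_{b_k}=x_k-\Sigma_k-kd_k+4V_k(z_k+d_k).$$

Consider a rest state, with either sign of $q$. A trigger equal to $d_k$ is held by its term $8V_kd_k$. At digit $0$, unit $b_k$ is held because $d_kF_{b_k}=-1-d_k\Sigma_k-k\le-1$. There remain $a_k$ at digit $0$ and $b_k$ at digit $1$. Both have sign $-d_k$ and satisfy

$$d_kF=d_{k-1}\Sigma_k-k+1. \tag{9}$$

If some lower digit is not $2$, let $l<k$ be the highest such level. Then $z_l=-d_l=-d_{k-1}$, so (9) is at most $-1$. Otherwise (9) equals $d_0q$. Thus all triggers except the next one are held. The next trigger is pushed with strength $1$ if $q=d_0$, and held if $q=-d_0$.

Now consider the intermediate states of (A), for an increment at level $k$. The flipped trigger is held from its flip onward. The field of any other trigger depends on at most one flipped unit:

- on $z_k$, for a trigger at a higher level;
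- on $d_l$, for a trigger at a lower level $l$;
- on $x_k$, for $b_k$.

Such a trigger is held in the old rest state, and also in the new one, where $q=-d_0$. It is therefore held in between.

The other units are covered by (8). The port $c_j^-$ is always held at $-1$. The port $c_j^+$ has field at most $-R$ if $r_j=1$, and at least $146$ if $r_j=-1$ and $c_j^+=1$. The field of $r_j$ has the sign of $\iota_j(d_0-g)-1$ and modulus between $R$ and $11R$. The timer satisfies $gF_g\ge2N$ if $g=d_0$, and $-15R\le gF_g\le-R$ otherwise.

Finally, $\Gamma=\pm1$ throughout the round, and

$$\iota_jF_q=4(\iota_jg+c_j^+-1)-\iota_j\Gamma. \tag{10}$$

So $q$ is held at $-\iota_j$ until both $g=\iota_j$ and $c_j^+=1$, and is then pushed. These estimates also give the bound $15R\nu_i$. ∎

Put $\eta=1/(400R)$. A digital unit is *settled* at the sign $s_i$ if $s_ih_i\ge\eta$, and *deep* if $s_ih_i\ge\nu_i/2$. By the tail condition on $\sigma$, the spin of a settled unit is within $CK^{-2}$ of its sign. The coefficients of a field have total modulus at most $C20^nN$. Replacing the spins of all settled units by their signs therefore changes any field by at most

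$$C20^nK^{-1/2}=CK_0^{-1/2}\le\tfrac1{10}. \tag{11}$$

By (7), a settled unit whose field satisfies $s_iF_i\ge0.9\nu_i$ stays settled. It stays deep if it is deep, and otherwise becomes deep within one time unit.

**Lemma 3.** *Assume that the cell outputs lie in $[0,S_{\max}]$, and that at some time all digital units are settled, with signs $s$. Let $s'$ arise from $s$ by flipping $i$. Suppose that:*

- *unit $i$ is pushed in $s$ and held in $s'$;*
- *all other units are held in $s$;*
- *every unit $l$ not held in $s'$ is deep and satisfies $s_lF_l(s')\ge-15R\nu_l$.*

*Then $i$ becomes unsettled after a finite time, and settles at its new sign at most $3\eta$ later. All other units stay settled for at least $4\eta$ after $i$ becomes unsettled. Units held in both $s$ and $s'$ stay deep if they were deep.*

**PROOF.** As long as $i$ is the only unsettled unit, every field is a convex combination of its values at $s$ and $s'$, up to the error (11). Hence $s_iF_i\le-0.9$. So $s_ih_i$ decreases to $\eta$ in finite time, and from $\eta$ to $-\eta$ in time at most $2\eta/(0.9-\eta)\le3\eta$. Units held at both $s$ and $s'$ have $s_lF_l\ge0.9\nu_l$ throughout.

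Any remaining unit $l$ is deep until $i$ becomes unsettled. During the following time $4\eta$,

$$s_lh_l\ge\tfrac12\nu_le^{-4\eta}-4\eta\cdot16R\nu_l>\tfrac14\nu_l>\eta.$$

Thus no other unit can be the first to become unsettled in this period. ∎

The same proof allows us to exempt from the hypotheses a unit that is known to stay settled. We shall do this for the timer.

Put $\phi(T)=2^T$ in parts 1 and 3 of the theorem, and $\phi(T)=2T$ in part 2.

**Lemma 4.** *Consider either cell, with ports $c^\pm$ and reset unit $r$.*

1. *At all times $0\le S\le S_{\max}$ and $J\ge0$.*
2. *If $r$ stays settled at $-1$ from some time on, then $c^+$ cannot stay below $-3/4$ forever.*
3. *Suppose that $c^-$ stays settled at $-1$. Let $c^+$ be settled at $+1$ on an interval of length at least $T\ge\ln K$, and let it settle at $-1$ at a time $t'$ at most $3\eta$ after this interval. Then $S(t)\le1$ for every*
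$$t\in\bigl[t'+\tfrac54\ln K,\ t'+\phi(T)\bigr]$$
*such that $c^+$ has stayed settled on $[t',t]$.*

**PROOF.** Put $\gamma=h_{c^+}-h_{c^-}$. The two ports receive identical inputs from the other digital units, so (8) gives the exact equation

$$\dot\gamma=-\gamma+160J+2S. \tag{12}$$

Moreover $\gamma(0)>0$ and $|\gamma|\le C$, and $\gamma\ge0$ implies $J\ge0$. If the assertion of part 2 failed, then from some time on we would have

$$h_{c^+}<\eta\qquad\text{and}\qquad F_{c^+}\ge S-15. \tag{13}$$

*The smooth cell.* Write $\xi_{1,2}=\theta_0+\alpha\pm v$, so that $\alpha=\kappa Ky_J$ and $v=\frac w2(y_1-y_2)$. Then

$$\dot\alpha=-\alpha+\kappa KJ,\qquad \dot v=\mu v,\qquad \mu(\alpha,v)=\frac w{2v}\int_{-v}^{v}\sigma'(\theta_0+\alpha+s)\,ds-1. \tag{14}$$

The counter does not appear in (12) or (14) except through $J$, and $J$ vanishes when $\gamma$ does. Since $v(0)>0$ and $\mu$ is bounded, $0<v\le w/2$ at all times.

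For $\alpha\ge0$ and $0<v\le w/2$ we have the following four facts.

- **(i)** If $\theta_0+\alpha+v\le\theta_1$, then $S\ge0$ and $\mu(\alpha,v)\ge\mu(0,v)>0$. Moreover, $\mu(0,v)$ increases with $v$ in this range. These statements follow from (4), the convexity of $\sigma$, and the monotonicity and strict convexity of $\sigma'$.
- **(ii)** If $\theta_0+\alpha+v\ge\theta_1$, then $S\ge\kappa(\sigma(\theta_1)-2\sigma(\theta_0))\ge20$.
- **(iii)** There is a constant $\alpha_0\ge1$ such that $\mu\le-0.9$ whenever $\alpha\ge\alpha_0$. This holds because $\sigma'(\xi)\to0$ as $\xi\to\infty$.
- **(iv)** If $\alpha\le\alpha_0$, then $\mu$ and $S$ are both at most $C(\varepsilon+\alpha+v^2)$. This follows from (4) and Taylor's theorem, since the terms linear in $v$ cancel.

While $\alpha,\gamma\ge0$, facts (i) and (ii) give $S\ge0$, so $e^t\alpha$ and $e^t\gamma$ are nondecreasing. Both start positive, which proves part 1.

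If part 2 failed, then (3), (7) and (13) would give $S<20$ at all large times. By (ii), we would then be in case (i) from some time on. So $v$ would grow at least exponentially, which is impossible.

For part 3, note that $J\ge0.9$ while $c^+$ is settled at $+1$. From one time unit after the start of that interval until $t'$, we therefore have $\alpha\ge\kappa K/4>\alpha_0$.

After $t'$, as long as both ports are settled at $-1$, their excitations are at most $-\eta K$ and differ by $K\gamma$. The tail condition gives

$$J\le CK^{-2}\gamma. \tag{15}$$

Hence $\dot\alpha\le-\alpha+C/K$. So $\alpha$ falls to $\alpha_0$ at a time $t''\le t'+\ln K+C$, and does not exceed $\alpha_0$ afterwards. By (iii),

$$v(t'')\le Ce^{-0.9T}.$$

Put $Y=\alpha+K^{-1/2}\gamma$, so that $Y(t'')\le C$. After $t''$, equations (12), (14) and (15), together with (iv), yield

$$\dot Y\le-Y+CK^{-1/2}(Y+\varepsilon+v^2)\le-\tfrac12Y+\varepsilon+v^2.$$

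Let $\tau=t-t''$ and $\rho=\varepsilon+e^{-T}$. As long as $v\le e^{-T/2}$, it follows that $Y\le Ce^{-\tau/2}+2\rho$. By (iv) there is then a constant $C_1$ with

$$\max(\mu,S)\le C_1(e^{-\tau/2}+\rho). \tag{16}$$

Integration gives $\ln v\le C-0.9T+C_1\rho\tau$. Since $T\ge\ln K$ is large, the right side is less than $-T/2$ for $\tau\le T/(3C_1\rho)$. Thus (16) holds on this whole range.

In part 2 of the theorem, fix $\varepsilon\le1/(12C_1)$. In both smooth cases we then have $\rho\le1/(6C_1)$, so (16) gives $S\le1$ once $\tau\ge C$. This is before time $t'+\frac54\ln K$. Finally, $T/(3C_1\rho)\ge2T$, and for $\varepsilon=0$ this quantity equals $Te^T/(3C_1)\ge2^T$. This proves part 3.

*The saturated-linear cell.* Here $S\ge0$ by definition, so part 1 follows from (12). Settled units have $u$ exactly $0$ or $1$. By (6), $u_1=y_2$. Also $u_3=0$ when $y_J\le1/4$, and $u_3=1$ when $y_J\ge3/4$. Equation (2) reads

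$$\dot\xi_2=-\xi_2+y_2+2u_2+20KJ-40Ku_3. \tag{17}$$

If part 2 failed, then eventually $J<1/8$, and hence eventually $u_3=0$. From then on, $(e^t\xi_2)^{\boldsymbol\cdot}\ge e^ty_2\ge y_2(0)>0$, so $\xi_2$ becomes positive. Since $\dot\xi_2\ge\xi_2$ for $0<\xi_2\le1$, unit 2 then saturates at $1$ permanently. This gives $S\ge20$, contradicting (7) and (13).

For part 3, we have $y_J\ge3/4$, and so $u_3=1$, from two time units after the start of the interval until $t'$. In this period $\dot\xi_2\le-\xi_2+3-20K$. Since always $\xi_2\le3+20K$, we get $\xi_2\le0$ at the time $t_*$ one unit later.

Put $\tau=t-t_*$ and $D=t'-t_*\ge T-3$. While $u_2=0$ we have $y_2\le e^{-\tau}$. By (17), the derivative of $e^\tau\xi_2$ is then at most $1-e^\tau$ for $\tau\le D$. It is at most $1$ afterwards, when $J=0$. So $u_2$ stays zero until $\tau=e^D-1$, which is at least $e^D-1-D\ge2^T$ after $t'$. Also $u_3=0$ from time $t'+\ln4$ on. Hence $S=0$ on the required interval. ∎

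It remains to show that the trajectory performs all the rounds, and to estimate their lengths.

**The start.** In the sign vector encoded by $y(0)$, unit $q$ is pushed and all other units are held, as at the end of (D). The values $h_i(0)$ are the fields of this vector. So at time $0$ all digital units are deep, their signs form the ready state with value $0$, and $s_gh_g\ge2N$.

**The rounds.** We argue by induction. Lemmas 2 and 3 carry out the flips in (A), provided each unit is deep when the flip preceding its own begins. We verify this proviso below.

Let $t^\circ$ be the time at which $d_0$ becomes unsettled. We claim that $s_gh_g\ge\eta N/2$ at that time. In the first round this follows from the initial condition. In later rounds, the timer has had $s_gF_g\ge N$ since its last flip. By Lemma 3, that flip ended at least $\eta$ before the reset unit could move, which proves the claim.

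After $t^\circ$ we have $s_gF_g\ge-16R$, and so

$$s_gh_g(t)\ge\tfrac12\eta K^{3/2}e^{-(t-t^\circ)}-16R.$$

The timer therefore stays settled until at least $t^\circ+\frac43\ln K$. Lemma 3, with the timer exempted, carries out (B). Since $|h_{r_j}|,|h_{c_j^+}|\le C$, these two flips are complete at a time $t'\le t^\circ+C$.

There follows a *pause* $[t',t'+\frac54\ln K]$ in which no sign changes. At its end, every digital unit other than the timer is deep. Between two consecutive pauses the flipped units are

$$g,\quad r_j,\quad c_j^+,\quad q,\quad\text{the units of the next (A)},\quad r_{3-j},\quad c_{3-j}^+.$$

They are distinct, and each one after $g$ is held until the flip preceding its own. Hence each is deep when required. Before the first pause, the initial condition gives the same conclusion. This verifies the proviso, and Lemma 3 also carries out (C).

Consider (D). While $c_j^+\le-3/4$, equation (10) shows that $q$ remains held. The other digital units are held for every value of $c_j^+$. By Lemma 4.2, this spin eventually reaches $-3/4$. At that moment $|h_{c_j^+}|<\eta$, and (8) gives $F_{c_j^+}\ge5$ as long as $c_j^+\ge-3/4$. The port therefore rises monotonically and settles at $+1$ within time $3\eta$. Unit $q$ stays settled meanwhile, by the estimate in Lemma 3. That lemma then flips $q$ and completes the round.

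Thus all $3^n-1$ rounds take place. After the last one, every digital unit is held forever.

**The lengths of the rounds.** Put $t_0=0$. Let $t_\ell$ be the time at which the port settles at $+1$ in round $\ell$, and put $T_\ell=t_\ell-t_{\ell-1}$. Each interval $[t_{\ell-1},t_\ell]$ contains a pause, so $T_\ell\ge\ln K\ge4$.

The port $c^+$ used in round $\ell+1$ is settled at $+1$ throughout $[t_{\ell-1},t_\ell]$, and remains so until its fall, which ends at some time $t'>t_\ell$. Its reset unit holds it down until at least $t'+\frac54\ln K$. From then until $t'+\phi(T_\ell)$, Lemma 4.3 gives $S\le1$ as long as the port is settled. By (8) this implies $F_{c^+}\le-4$, whatever the value of the reset unit, so the port stays settled. Therefore

$$T_{\ell+1}\ge\phi(T_\ell).$$

It follows that $T_\ell\ge\operatorname{tow}(\ell+1)$ in parts 1 and 3, and $T_\ell\ge2^{\ell+1}$ in part 2.

The amplifier $z_n$ flips exactly once, when the leading digit changes from $1$ to $2$. This happens in round $H=2\cdot3^{n-1}$, after time $t_{H-1}\ge T_{H-1}$. Its state starts at $0$, stays below $1/4$ until then, and is eventually above $3/4$ forever. This gives the three bounds.

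We used only the following properties of the initial state:

- the digital units are deep with the prescribed signs, $s_gh_g>\eta N/2$, and $y_{z_n}<1/4$;
- in each cell $\gamma$ and $y_J$ are positive;
- $v>0$ in a smooth cell, and $y_2>0$ in a saturated-linear cell.

They persist in a relative neighborhood of the initial vertex. For symmetric $\sigma$, complementing the units that start at $1$ moves this vertex to zero and leaves the state of $z_n$ unchanged. This completes the proof of Theorem 1. ∎

## 5 Examples

For the logistic function $\sigma(\xi)=1/(1+e^{-\xi})$ we have

$$\sigma'''=\sigma(1-\sigma)(1-6\sigma+6\sigma^2),$$

which is positive for $\sigma\le1/5$. We may take

$$\theta_1=-\ln4,\qquad\theta_0=-\ln19,\qquad\bar\sigma=\tfrac1{20},\qquad w=\tfrac{400}{19},\qquad\kappa=200.$$

These values satisfy (4) with $\varepsilon=0$. All couplings of the resulting system are rational, and only the biases of the four cell units involve $\ln19$. The bound transfers to $\tanh$ by an affine change of variables.

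For the algebraic sigmoid $\sigma(\xi)=\frac12\bigl(1+\xi/\sqrt{1+\xi^2}\bigr)$ we have $\sigma'=\frac12(1+\xi^2)^{-3/2}$, and $\sigma'''>0$ for $\xi<-1/2$. We may take

$$\theta_1=-\tfrac34,\qquad\theta_0=-\tfrac{12}5,\qquad\bar\sigma=\tfrac1{26},\qquad w=2\bigl(\tfrac{13}5\bigr)^3,\qquad\kappa=200.$$

Again $\varepsilon=0$, and now every parameter is rational. For this real-analytic activation, systems described by $M$ bits have transients of length $\operatorname{tow}(2^{\Omega(M^{1/3})})$ from the zero state.

## 6 Conclusions and Open Problems

Transients of tower length, with height exponential in the dimension, occur in symmetric Hopfield systems for every smooth sigmoid in the sense of Section 2, provided a few constants are exact. They also occur in the saturated-linear model, so the exponential bound of [9] has no matching upper bound. The phenomenon does not depend on exact saturation. For smooth sigmoids it comes from one degenerate saddle per cell, shielded from the counter and visited exponentially often.

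For the logistic function with all parameters rational, we have proved only a doubly exponential bound. We do not know whether the irrational biases are necessary for a tower. Our tail condition also excludes $\arctan$, for which the feedback between a cell and its ports need not become small as $K$ grows. Finally, we prove no upper bound. It would be interesting to know whether, for analytic sigmoids and most initial states, a tower of height $2^{O(m)}$ always suffices.

## References

[1] O. Bournez, M. L. Campagnolo, A survey on continuous time computations, in: *New Computational Paradigms*, Springer, 2008. arXiv:0907.3117.

[2] M. A. Cohen, S. Grossberg, Absolute stability of global pattern formation and parallel memory storage by competitive neural networks, *IEEE Trans. Systems Man Cybernet.* 13 (1983) 815–826.

[3] J. D'Costa, E. Lefaucheux, J. Ouaknine, J. Worrell, How fast can you escape a compact polytope?, *STACS 2020*. arXiv:2001.08200.

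[4] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh, Gradient descent can take exponential time to escape saddle points, *NIPS 2017*. arXiv:1705.10412.

[5] E. Goles, S. Martínez, Exponential transient classes of symmetric neural networks for synchronous and sequential updating, *Complex Systems* 3 (1989) 589–597.

[6] A. Haken, M. Luby, Steepest descent can take exponential time for symmetric connection networks, *Complex Systems* 2 (1988) 191–196.

[7] J. J. Hopfield, Neurons with graded response have collective computational properties like those of two-state neurons, *Proc. Natl. Acad. Sci. USA* 81 (1984) 3088–3092.

[8] R. M. May, W. J. Leonard, Nonlinear aspects of competition between three species, *SIAM J. Appl. Math.* 29 (1975) 243–253.

[9] J. Šíma, P. Orponen, Exponential transients in continuous-time Liapunov systems, *Theoret. Comput. Sci.* 306 (2003) 353–372.

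[10] J. Šíma, P. Orponen, Continuous-time symmetric Hopfield nets are computationally universal, *Neural Comput.* 15 (2003) 693–733.

[11] S. Zuo, Notes on worst-case inefficiency of gradient descent even in $\mathbb R^2$, 2020. arXiv:2008.07513.
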